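# LEARNING WITH LIMITED NEGATION IS NP-HARD

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask whether the NP-hardness of learning survives when the learner may answer with an expression or circuit of any depth and any polynomial size. For concepts over $t$ predicates it is shown that, unless NP = RP, monotone disjunctions of conjunctions cannot be learned by Boolean expressions containing $t^{1-\varepsilon}$ negations, and monotone circuits cannot be learned by Boolean circuits containing $(1-\varepsilon)\log_2 t$ negations. Both allowances are close to the point at which they restrict nothing, since $\lceil t/2\rceil$ negations suffice for all expressions and $\lceil\log_2(t+1)\rceil$ for all circuits. In the hard instances even an arbitrary function of $t^{1-\varepsilon}$ monotone features does little better than guessing. Consequences are drawn for networks of threshold elements and for rules of thumb.

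## 1. Introduction

A proof that a class of concepts is hard to learn is only as convincing as the freedom it leaves to the learner. If the answer must have a prescribed shape, the difficulty may lie in that shape and vanish when a richer one is allowed.

Valiant [23] asked whether disjunctive normal form (DNF) expressions can be learned from examples in polynomial time. He showed how some of them can be learned on nets of threshold elements with nonnegative weights. He also supported the view that much larger classes are out of reach by an NP-hardness theorem, in which the learner has to produce a single monomial. Our purpose is to prove such theorems for learners that produce deep expressions, circuits or nets.

Pitt and Valiant [17] showed that $k$-term DNF is NP-hard to learn by $k$-term DNF. Alekhnovich et al. [1] showed that DNF is NP-hard to learn by disjunctions of threshold functions of any polynomial size. Hirahara [11] proved NP-hardness for learning programs by programs whose length exceeds that of the target by a subpolynomial factor. Against unrestricted hypotheses, hardness of DNF is known from average-case assumptions [7], and there are obstacles to basing it on NP-hardness [4].

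The closest earlier work is that of Cavalar, de Rezende, Gray and Santhanam [6]. Assuming the randomized exponential time hypothesis, they show that learning monotone expressions by monotone circuits takes time $t^{\Omega(\log t)}$. We assume only NP ≠ RP, and we let the hypothesis use negation. Their result covers some superpolynomial hypothesis sizes, and pairs expressions with circuits, so it is not contained in ours.

Section 2 gives the definitions and the two main theorems. Section 3 shows that hardness against monotone hypotheses can be converted into hardness against hypotheses with many negations. Even as a matter of circuit lower bounds this goes beyond the usual range. The superpolynomial bounds of Amano and Maruoka [3] for a single monotone output allow $\frac16\log\log t$ negations, and those of Rossman [21] allow about $\frac12\log t$ in circuits of logarithmic depth.

Sections 4 and 5 contain the two reductions, one for expressions and one for circuits. Both start from graph coloring. Suppose that two vertices are promised to be equal or adjacent, a problem studied by de Wolf [25]. If the graph has a good coloring, a computation can tell which is the case while remembering only a color. If the graph has no large independent set, it must remember much more. We arrange that many such items have to be remembered at once.

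Section 6 returns to neural nets and rules of thumb, and states what we have not been able to prove.

## 2. Expressions, Circuits and Examples

A *circuit* over the predicates $p_1,\ldots,p_t$ is built from constants, binary AND and OR gates, and NOT gates, which we call *negations*. Its size is its number of gates. An *expression* is a circuit in the form of a tree, and its size is its number of leaves. Either is *monotone* if it has no negations. A DNF expression is *read-once* if no predicate occurs in it twice.

**Definition.** An *instance* is a pair of distributions $D^+,D^-$ on $\{0,1\}^t$, each given by a circuit that generates it from random bits. We write $D(g)$ for the probability under $D$ that $g=1$. The *advantage* of $g$ is $D^+(g)-D^-(g)$. A function *fits* the instance if its advantage is 1.

**Theorem 2.1.** For every integer $c\ge1$ and every $\varepsilon>0$ there is a polynomial time algorithm that maps each CNF formula $\phi$ to an instance with the following properties.

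(a) If $\phi$ is satisfiable then a read-once monotone DNF expression fits the instance.

(b) If $\phi$ is unsatisfiable, $g_1,\ldots,g_M$ are monotone expressions of size at most $t^c$, and $H$ is any Boolean function, then $H(g_1,\ldots,g_M)$ has advantage at most $M/t^{1-\varepsilon}$.

**Theorem 2.2.** The same holds with "monotone circuit of size at most $t$" in (a) and "monotone circuits of size at most $t^c$" in (b).

As in [23], a learning algorithm draws examples from $D^+$ and $D^-$ and runs in time polynomial in $t$ and $h$. With probability at least $1-h^{-1}$ it outputs a hypothesis whose error under each distribution is below $h^{-1}$.

**Corollary 2.3.** Let $0<\varepsilon<1$ and suppose that NP ≠ RP.

(i) No algorithm learns read-once monotone DNF by expressions with at most $t^{1-\varepsilon}$ negations.

(ii) No algorithm learns monotone circuits of size $t$ by circuits with at most $(1-\varepsilon)\log_2t$ negations.

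At polynomial cost every expression can be rewritten with $\lceil t/2\rceil$ negations [16], and every circuit with $\lceil\log_2(t+1)\rceil$ [9]. Raising the allowance in (ii) to the latter figure would therefore give hardness for every efficiently computable representation.

Our source of hardness is the following theorem of Feige and Kilian [8], as derandomized by Zuckerman [26]. For every $\eta>0$ one can map $\phi$ in polynomial time to a graph $G$ on a set $V$ of $n$ vertices so that:

- if $\phi$ is satisfiable, $G$ can be colored with at most $n^\eta$ colors;
- otherwise, every independent set of $G$ has at most $n^\eta$ vertices.

We may assume that $n$ is a power of two and that $G$ comes with a perfect matching. To arrange this, start from a smaller $\eta$, duplicate some vertices, and then join corresponding vertices in two copies of the graph. The vertex matched to $u$ is its *mate*. Throughout, $n$ is sufficiently large, and asymptotic notation may hide any of the fixed parameters.

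**Definition.** A *word* is a member of $W=V^d$, where $d$ is a constant. Two words *clash* if in some position their letters are adjacent in $G$. Given a coloring of $G$, the *color* of a word is the string of colors of its letters.

Words of the same color never clash.

## 3. Robustness to Negation

**Definition.** An instance over $N$ predicates is *$c$-hard* for expressions (circuits) if no monotone expression (circuit) of size at most $N^c$ has advantage greater than $N^{-c}$.

This condition is one-sided. A monotone hypothesis may have advantage near $-1$, and then a single negation defeats the instance. We remove this defect by hiding the positive example at the end of a run of negative examples of random length. The use of a monotone coupling to control negations is due to Rossman [21]. Disjoint copies were used by Jukna [12] for functions with many outputs.

Given $D^+,D^-$ and $L$, draw $j$ uniformly from $\{1,\ldots,L\}$, draw $u_1,\ldots,u_L$ from $D^-$, and draw $v$ from $D^+$, all independently. Define two vectors of $L$ blocks by

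$$z^-=(u_1,\ldots,u_{j-1},0,0,\ldots,0),\qquad z^+=(u_1,\ldots,u_{j-1},v,0,\ldots,0).$$

Their distributions form the *chained instance*.

**Lemma 3.1.** If a monotone $F$ fits the original instance, then the disjunction of $L$ copies of $F$, one on each block, fits the chained instance. If the original instance is $c$-hard for expressions (circuits), then every monotone expression (circuit) $g$ of size at most $N^c$ satisfies

$$\Pr[g(z^+)\ne g(z^-)]\le L^{-1}+N^{-c}.$$

**Proof.** The first claim holds because $F(0)=0$ by monotonicity. For the second, let $a_j$ be the expectation of $g(u_1,\ldots,u_j,0,\ldots,0)$. Fixing $j$ and $u_1,\ldots,u_{j-1}$, and setting the later blocks to zero, leaves a monotone hypothesis on block $j$. By hardness, the expectation of $g(z^+)$ given $j$ is at most $a_j+N^{-c}$. That of $g(z^-)$ is $a_{j-1}$. Since $z^-\le z^+$, the probability in question is the difference of the expectations. Averaging over $j$ bounds it by $(a_L-a_0)/L+N^{-c}$. □

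**Proof of Theorems 2.1 and 2.2.** Put $a=\lceil2/\varepsilon\rceil$. Apply Theorem 4.1 or Theorem 5.1 below with exponent $c(a+1)$, and chain the result with $L=N^a$. Then $t=N^{a+1}$, and (a) follows from Lemma 3.1.

In case (b), each $g_i$ differs on $z^+$ and $z^-$ with probability at most $2/L\le t^{-(1-\varepsilon)}$. The value of $H(g_1,\ldots,g_M)$ differs only if some $g_i$ does.

All random choices in the constructions are from sets whose sizes are powers of two, so the distributions can be generated exactly. □

The next lemma is known [10, 21]. We include the short proof.

**Lemma 3.2.** An expression with $\ell\ge1$ negations is a function of at most $6\ell$ monotone expressions of no greater size. A circuit with $\ell$ negations is a function of fewer than $2^{\ell+1}$ monotone circuits of no greater size.

**Proof.** In the expression, mark the negations and the at most $\ell-1$ binary gates that have negations in both of their arguments. Removing the marked gates leaves at most $3\ell$ monotone pieces, each with at most one input from a marked gate. Substitute 0 and 1 for that input. The values of the resulting expressions determine the output.

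In the circuit, order the negations topologically. For $0\le i<\ell$, each assignment of constants to the outputs of the first $i$ negations makes the input of the next one monotone. Each assignment to all $\ell$ makes the output monotone. These $2^{\ell+1}-1$ functions determine the output. □

**Proof of Corollary 2.3.** Suppose that the learner, with $h=8$, takes at most $t^c$ steps. Apply the relevant theorem with $c$ and $\varepsilon/2$, and run the learner for that many steps. Check that its output has the permitted form, and estimate the advantage by sampling.

If $\phi$ is satisfiable, the advantage is at least $3/4$ with probability at least $7/8$. Otherwise it is $O(t^{-\varepsilon/2})$ by Lemma 3.2. Hence NP ⊆ BPP, which implies NP = RP. □

## 4. Learning DNF by Expressions

**Theorem 4.1.** For every integer $c\ge1$ one can map $\phi$ in polynomial time to an instance over $N$ predicates, with $N$ a power of two, that is fitted by a read-once monotone DNF expression if $\phi$ is satisfiable, and is $c$-hard for expressions otherwise.

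There is an absolute constant $\beta\ge1$ such that every monotone expression of size $S$ has a monotone equivalent of depth at most $\beta\log_2S$ [24]. Fix an integer $r>6c(2\beta+1)+1$, and put

$$d=12r,\qquad \eta=1/r,\qquad \Lambda=n^{d/2},\qquad N=n^{3d}=\Lambda^6.$$

There is a predicate $p[i,w]$ for each $i\le r$ and $w\in W$. There is also a predicate $p'[j,u]$ for each $j\in\{1,\ldots,d\}^r$ and $u\in V^r$. For $x,y\in W^r$ define the examples $v^+(x)$ and $v^-(y)$ as follows.

- In $v^+(x)$, the predicate $p[i,w]$ is true iff $x_i$ does not clash with $w$. The predicate $p'[j,u]$ is true iff, for every $i$, letter $j_i$ of $x_i$ differs from $u_i$.
- In $v^-(y)$, the predicate $p[i,w]$ is false iff $y_i=w$. The predicate $p'[j,u]$ is false iff, for every $i$, letter $j_i$ of $y_i$ equals $u_i$.

The distributions are obtained by choosing $x$ and $y$ uniformly.

Suppose that $G$ is colored with at most $n^{1/r}$ colors. Classify the tuples $x$ by the colors of their $r$ words, which gives at most $n^d$ classes. For each nonempty class take the conjunction of all predicates that are true throughout it.

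This monomial is false on every $v^-(y)$. If some $y_i$ has the color that the class prescribes for $x_i$, then the monomial contains $p[i,y_i]$. If not, each $y_i$ has a letter $u_i$, in some position $j_i$, whose color is not the prescribed one, and the monomial contains $p'[j,u]$. So the disjunction of these monomials fits.

To make it read-once, replace each predicate by $n^d$ identical copies, as in [13]. There were fewer than $n^{2d}$ predicates, so we can bring the total to $N$ with predicates that are always false. These changes do not help a hypothesis, and we now ignore them.

For the rest of the section suppose that $\phi$ is unsatisfiable. The argument adapts the thickness method of Raz and McKenzie [19], which Loff and Mukhopadhyay [14] applied to equality. For a set $A$ of tuples, $A_R$ denotes its projection on the coordinates in $R$.

**Definition.** Let $R\subseteq\{1,\ldots,r\}$ and $A\subseteq W^R$. For $i\in R$, an *$i$-line* is a maximal nonempty subset of $A$ whose members agree outside coordinate $i$.

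- $A$ is *thick* if every line has at least $\Lambda/(4r)$ members.
- $A$ is *wide* if $|A|\ge(\Lambda/2)|A_{R-i}|$ for all $i\in R$.
- $A$ is *separated* by $f$ if each $a\in A$ has extensions $x,y\in W^r$ that clash in every coordinate outside $R$ and satisfy $f(v^+(x))=1$ and $f(v^-(y))=0$.

A wide set has a thick subset of at least half its size. Indeed, repeatedly deleting short lines removes at most $\sum_i|A_{R-i}|\Lambda/(4r)\le|A|/2$ members. Also, projections of thick sets are thick.

**Lemma 4.2.** If $A\subseteq W^R$ is thick and is separated by a monotone expression $f$ of depth at most $D$, then $|A|\le4^D\Lambda^{|R|}$.

**Proof.** We use induction on $D+|R|$, and may assume that $A$ and $R$ are nonempty.

We first show that each $A_{R-i}$ is separated by $f$. For each member of an $i$-line, record a position and an ordered pair of letters that witness the clash in each coordinate outside $R$. There are at most $(dn^2)^r$ possible records. Since the line has at least $n^{6r}/(4r)$ members, more than $n^{3r}=n^{d/4}$ of them share a record.

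In some position the $i$-th words of these members have more than $n^{1/4}$ different letters, and two of these letters are adjacent. So two members $a,a'$ with the same record clash in coordinate $i$. The extension $x$ of $a$ and the extension $y$ of $a'$ serve for their common projection.

If $|A|<\Lambda|A_{R-i}|$ for some $i$, the bound now follows by induction. Assume that there is no such $i$.

The expression $f$ is not a single leaf. It is clearly not constant. It is not $p'[j,u]$, because the two extensions agree in the coordinates of $R$. If it were $p[i,w]$, the extensions would not clash in coordinate $i$. Then $i\in R$ and $a_i=w$ for every $a\in A$, contrary to thickness.

So $f$ has two arguments, and one of them separates at least half of $A$. That half is wide, and has a thick subset of size at least $|A|/4$. Apply the induction hypothesis with depth $D-1$. □

**Proof of Theorem 4.1.** It remains to prove hardness. Suppose that $g$ has size at most $N^c$ and advantage greater than $N^{-c}$. Put

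$$X=\{x:g(v^+(x))=1\},\qquad Y=\{y:g(v^-(y))=0\}.$$

Writing $\mu$ for density in $W^r$, we have $\mu(X)+\mu(Y)>1+N^{-c}$. We shall find a thick separated set $A\subseteq W^{R'}$ with

$$|A|/\Lambda^{|R'|}=\Omega(N^{-c}\Lambda^{r-1}).\tag{1}$$

After $g$ is balanced, Lemma 4.2 bounds the left side by $N^{2\beta c}$. This contradicts the choice of $r$.

The requirement on $A$ is symmetric in $X$ and $Y$, so assume that $\mu(Y)\ge1/2$. Choose $R$ to maximize $|X_R|/(5r\Lambda)^{|R|}$. Comparison with the full set of coordinates gives $|X_R|/\Lambda^{|R|}=\Omega(N^{-c}\Lambda^r)$. Comparison with each $R-i$ shows that every subset of $X_R$ of relative size at least $1/(10r)$ is wide.

*Case 1: $s=r-|R|>0$.* For each $a\in X_R$ fix an extension $x\in X$. There are $(|W|/n)^s$ extensions $y$ of $a$ whose words outside $R$ begin with the mates of the first letters of the corresponding words of $x$. The complement of $Y$ has at most $|X|\le|X_R|(5r\Lambda)^s$ members. So the fraction of $a$ for which none of these $y$ lies in $Y$ is at most $(5r\Lambda n/|W|)^s\le1/2$. The other members of $X_R$ form a wide separated set, and a thick subset of it gives (1).

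*Case 2: $|R|=r$.* Choose $z_0\in W^r$ uniformly, and change each coordinate twice in turn. The first change replaces the first letter of the word by its mate and redraws all its other letters. The second does the same with the second letter. This yields $z_0,\ldots,z_{2r}$, each uniform, with $z_0$ and $z_{2r}$ independent. Consecutive tuples clash in one coordinate and agree elsewhere.

With probability at least $\mu(X)/2$ we have $z_0\in X$ and $z_{2r}\in Y$. On this event consider the last $z_s$ in $X$. Either $s=2r$ and $z_s\in X\cap Y$, or $z_{s+1}\in Y$, or $z_{s+1}\notin X\cup Y$. The complement of $X\cup Y$ is no larger than $X\cap Y$, so

$$\mu(X)/2\le(2r+1)\mu(X\cap Y)+\sum_{s<2r}\Pr[z_s\in X,\ z_{s+1}\in Y].$$

If $\mu(X\cap Y)\ge\mu(X)/(10r)$, then $X\cap Y$ is wide and separated, and (1) follows. Otherwise some term of the sum is at least $\mu(X)/(10r)$. Then, for some $i$, at least a $1/(10r)$ fraction of $X$ has a partner in $Y$ that clashes with it in coordinate $i$ and agrees elsewhere. Pass to a thick subset of at least half that size and project out coordinate $i$. The result is thick and separated and has at least $|X|/(20r|W|)$ members, which again gives (1). □

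## 5. Learning Circuits by Circuits

**Theorem 5.1.** For every integer $c\ge1$ one can map $\phi$ in polynomial time to an instance over $N$ predicates, with $N$ a power of two, that is fitted by a monotone circuit of size less than $N$ if $\phi$ is satisfiable, and is $c$-hard for circuits otherwise.

A circuit can reuse its work, and it can record cheaply that two words differ. We therefore attach an address to each word, which makes such records costly. We also arrange the words in trees, as in pebbling arguments, so that only a large number of these records is of any use.

Put $b=14c$ and $e=80b+1$. Let $k\ge8(b+1)$ be a power of two, and let $d\ge e(k+1)$ be a multiple of 80. Put

$$K=d/80,\qquad m=n^e,\qquad \kappa=m/n,\qquad N=n^{7d},\qquad \eta=1/(k+1).$$

Thus $\kappa^{-K}=n^{-bd}=N^{-2c}$ and $\eta<1/100$.

Take $k+1$ complete binary trees of height $2K+1$, and call their vertices *nodes*. Let $\Sigma=\{1,\ldots,m\}\times W$. An object $x$ assigns to each node a member of $\Sigma$, that is, an *address* and a word. An object $y$ assigns to each node and each address an *entry*, consisting of a word and a *label* from $\{1,\ldots,k\}$. For a set $J$ of nodes, a tuple $\xi\in\Sigma^J$ selects by its addresses one entry of $y$ at each node of $J$.

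**Definition.** A *marking* of $J$ is a partition $J=E\cup C$, together with a label for each leaf in $E$. The pair $(\xi,y)$ *shows* the marking if:

- at each node of $E$, the word of $\xi$ equals the selected word;
- at each leaf in $E$, the selected label is the given one;
- at each node of $C$, the word of $\xi$ clashes with the selected word.

A *route* from a node is a downward path from it to a leaf that contains no node of $C$. The marking is *good* if every root and every node of $E$ has a route, and two leaves in $E$ have the same label exactly when they lie in the same tree. We say that $y$ *accepts* $\xi$ if the pair shows a good marking.

A restriction of a good marking is good. So if $y$ accepts $\xi$, it accepts every restriction of $\xi$.

There is a predicate $p[J,\xi]$ for each $J$ with $|J|\le3$ and each $\xi\in\Sigma^J$. It is true in $v^+(x)$ iff $x_J=\xi$, and true in $v^-(y)$ iff $y$ accepts $\xi$. There are $O(n^{4d})$ such predicates, and we add false ones to reach $N$. The distributions are obtained by choosing $x$ and $y$ uniformly. We abbreviate $g(v^+(x))$ to $g(x)$ and $g(v^-(y))$ to $g(y)$.

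**Lemma 5.2.** If $\phi$ is satisfiable, a monotone circuit of size $O(n^{6d})$ fits the instance.

**Proof.** Color $G$ with at most $n^\eta$ colors. A *record* consists of a node, an address and a word color. An object $x$ *obeys* it if $x$ has that address and a word of that color at the node. An object $y$ obeys it if its word at that node and address has that color.

Consider lists $\sigma$ having one record in each of the first few trees, with all but possibly the last record at leaves. We define $f_\sigma$ so that $f_\sigma(x)=1$ when $x$ obeys $\sigma$, and $f_\sigma(y)=0$ when $y$ obeys $\sigma$. The empty list then gives the required circuit. In the formulas below, $\xi$ ranges over the members of $\Sigma^J$ that obey the records of $\sigma$ lying in $J$.

If $\sigma$ has $k+1$ records, all at leaves, put

$$f_\sigma=\bigwedge_J\ \bigvee_\xi p[J,\xi],$$

where $J$ ranges over pairs of these leaves. This is true on any $x$ obeying $\sigma$. If $y$ obeys $\sigma$, two of the $k+1$ recorded entries have the same label. For that pair no permitted $\xi$ clashes with the selected words, so any marking shown has both leaves in $E$ and is not good. Hence $f_\sigma(y)=0$.

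There are two other possibilities. If $\sigma$ is empty or ends at a leaf, let $J$ and $I$ both consist of the next root. If $\sigma$ ends at an internal node, let $I$ consist of its two children, and let $J$ consist of the node and its children. For $\nu\in I$, let $\sigma(\nu,\xi)$ result from making the record of $\xi$ at $\nu$ the record for that tree. Put

$$f_\sigma=\bigvee_\xi\Big(p[J,\xi]\wedge\bigwedge_{\nu\in I}f_{\sigma(\nu,\xi)}\Big).$$

If $x$ obeys $\sigma$, the term with $\xi=x_J$ is true. If $y$ obeys $\sigma$ and accepts $\xi$, then some $\nu\in I$ lies in $E$. For a root this is immediate. In the other case the colors exclude a clash at the parent, so the parent is in $E$ and its route passes through a child. Thus $y$ obeys $\sigma(\nu,\xi)$ and the term is false.

There are $O((mn^{\eta d})^{k+1})=O(n^{2d})$ lists, and each needs $O(n^{4d})$ gates. □

From now on $\phi$ is unsatisfiable. We need two lemmas. The first says that any marking can be obtained on nodes about which little is known. Call a distribution on $\Sigma^I$ *spread* if, for every $T\subseteq I$, its marginal on $T$ is at most $\kappa^{|T|}$ times the uniform distribution.

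**Lemma 5.3.** Fix a marking of $I$ and a set $S\subseteq\Sigma^I$. Let $\pi$ be the probability that a random $y$ shows the marking with some $\xi\in S$.

(a) If $S$ supports a spread distribution, then $1-\pi=O(n^{-\lambda})$ for every fixed integer $\lambda$.

(b) If $S$ has density $\rho>0$, then $1/\pi\le1+O(1/(\rho m))$.

**Proof.** For $\nu\in C$, let $w_\nu(\xi,y)$ be $n$ times the indicator that the selected word begins with the mate of the first letter of the word of $\xi$. For $\nu\in E$, let it be $k|W|$ times the indicator that the selected entry has the word of $\xi$ and the prescribed label. At internal nodes we prescribe label 1.

Each $w_\nu$ depends on one entry of $y$ and has mean 1 over $y$. For a fixed $y$ and address, its average over the word of $\xi$ is at most $k$.

Let $w=\prod_\nu w_\nu$ and $\Phi(y)=\mathbf E_\xi w(\xi,y)$, where $\xi$ has the spread distribution in (a) and is uniform on $S$ in (b). Then $\mathbf E\Phi=1$ and $\pi\ge\Pr[\Phi>0]$. If the marginal on $T$ is at most $\theta$ times uniform, then for every $y$

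$$\mathbf E_\xi\Big[\mathbf 1(\xi\text{ has prescribed addresses on }T)\prod_{\nu\in T}w_\nu\Big]\le\theta(k/m)^{|T|}.\tag{2}$$

The same bound holds with the product omitted.

For (a), expand $\mathbf E(\Phi-1)^{2\lambda}$ using independent $\xi^1,\ldots,\xi^{2\lambda}$. Split into the $O(1)$ cases that specify which addresses coincide at each node. If some $\xi^j$ shares no address with any other, the expectation over $y$ is zero.

In any other case, let $T_j$ be the set of nodes where $\xi^j$ repeats an earlier address. Every tuple belongs to some group of $s\ge2$ coinciding addresses, and such a group contributes $s-1\ge s/2$ repetitions. Hence $\sum_j|T_j|\ge\lambda$.

Multiply out $\prod_j(w(\xi^j,y)-1)$, and bound each term by eliminating $\xi^{2\lambda},\ldots,\xi^1$ in that order. The factors of $\xi^j$ outside $T_j$ involve entries that occur in no other remaining factor, so they average to 1. Then (2) contributes at most $(k/n)^{|T_j|}$. The moment is therefore $O(n^{-\lambda})$, and it bounds $\Pr[\Phi=0]$.

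For (b), the same elimination with two tuples gives $\mathbf E\Phi^2\le1+\sum_{T\ne\emptyset}\rho^{-1}(k/m)^{|T|}$. Finally $\Pr[\Phi>0]\ge1/\mathbf E\Phi^2$. □

The second lemma is where the absence of large independent sets is used. It says that a dense set can force equality at only $k$ nodes, even if each forced node brings others with it.

We shall use a theorem of Tóth [22, Theorem 3]. For a graph $G$, let $a(G)$ be the maximum of $|U|/(|U|+|\Gamma(U)|)$ over nonempty independent sets $U$, where $\Gamma(U)$ is the set of neighbors of $U$. In the product $G_1\times G_2$, two pairs are adjacent when they are adjacent in both coordinates. The theorem states that $a(G_1\times G_2)\le\max(a(G_1),a(G_2))$ whenever $a(G_1)\le1/2$.

**Lemma 5.4.** Let $|E|\le K$. Let $U_0\subseteq E$, and for each $\nu\in E$ let $U_\nu$ be a subset of $E$ containing $\nu$. Suppose that $A\subseteq W^E$ has density at least $n^{-(b+1)d}$. Then there are a set $Q\subseteq E$ with $|Q|\le k$ and tuples $a,a'\in A$ that agree at every node of

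$$U=U_0\cup\bigcup_{\nu\in Q}U_\nu$$

and clash at every node of $E\setminus U$.

**Proof.** Call the members of $\Pi=E\times\{1,\ldots,d\}$ *places*. We first make $A$ nearly uniform, as in [2]. For $P\subseteq\Pi$, a *$P$-fiber* is a class of tuples that agree on $P$.

Classify the tuples by the sizes of all their fibers, rounded down to powers of two. There are $M=(\log n)^{O(1)}$ classes. Take the largest, and let $s_P$ be its rounded sizes. It meets at most $|A|/s_P$ of the $P$-fibers. Repeatedly delete from it any $P$-fiber that currently has fewer than $s_P/(2^{|\Pi|+1}M)$ members. At most $|A|/(2M)$ tuples are lost, so at least that many remain. Call the remaining set $A$. For each $P$, its fibers now have equal sizes to within a factor $n^{o(1)}$.

Let $h(T\mid P)$ be the entropy, to base $n$, of the letters in places $T$ given those in places $P$, for a uniform member of $A$. By near uniformity, the letters in $T$ take $n^{h(T\mid P)\pm o(1)}$ values within every $P$-fiber. Define

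$$\Psi(P)=\sum_{s\in\Pi}h(s\mid P),\qquad \Delta(P)=|\Pi\setminus P|-h(\Pi\mid P).$$

Both are nonnegative and do not increase as $P$ grows. In fact

$$\Delta(P)-\Delta(P\cup T)\ge\sum_{s\in T\setminus P}\big(1-h(s\mid P)\big).\tag{3}$$

We have $\Psi(\emptyset)\le d^2/80$ and $\Delta(\emptyset)\le(b+1)d+o(1)$.

Call a place $s$ *rich* if $h(s\mid P)\ge1/2$. Start with $Q$ empty and with $P$ consisting of all places of $U_0$. Make the following moves for as long as possible. The first is the conditioning used in correlation rounding [18].

1. If some $T$ with at most one place per node has $\Psi(P)-\Psi(P\cup T)>d/20$, add $T$ to $P$.
2. If some $\nu\notin U$ has fewer than $d/2$ rich places, add $\nu$ to $Q$, and add all places of $U_\nu$ to $P$.

The first move occurs at most $d/4$ times. So when the second move is made, $\nu$ has at least $d/4$ places that are outside $P$ and not rich. By (3), $\Delta$ falls by at least $d/8$. Hence $|Q|\le8(b+1)\le k$.

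If $U=E$ at the end, take $a=a'$. Otherwise choose a uniformly random rich place $s_\nu$ for each $\nu\notin U$, independently, and let $T$ be the set of these places. Ordering the nodes, the chain rule gives

$$\sum_\nu h(s_\nu\mid P)-h(T\mid P)=\sum_\nu\big[h(s_\nu\mid P)-h(s_\nu\mid P\cup T_{<\nu})\big].$$

Since $s_\nu$ is independent of $T_{<\nu}$, the expectation of the term for $\nu$ is at most

$$\frac2d\,\mathbf E\sum_{s\text{ a place of }\nu}\big[h(s\mid P)-h(s\mid P\cup T)\big].$$

The first move is unavailable, so these bounds sum to at most $1/10$. Fix a $T$ for which the left side of the chain rule identity is at most $1/10$, and fix any $P$-fiber.

Let $V_\nu$ be the set of letters that occur in place $s_\nu$ within this fiber. Then $|V_\nu|\ge n^{1/2-o(1)}$. The projection of the fiber on $T$ has density at least $n^{-1/10-o(1)}$ in $\prod_\nu V_\nu$.

From the subgraph of $G$ induced on $V_\nu$, repeatedly delete vertices of degree less than $n^{1/4}$, and call the result $G_\nu$. The deleted vertices can be colored with at most $n^{1/4}+1$ colors, so there are $O(n^{0.26})$ of them. The projection therefore still has density at least $n^{-1/10-o(1)}$ in $\prod_\nu G_\nu$.

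On the other hand $a(G_\nu)\le n^\eta/n^{1/4}\le n^{-0.24}$. By Tóth's theorem, applied repeatedly, independent sets in $\prod_\nu G_\nu$ have density at most $n^{-0.24}$. So the projection contains an edge. Its ends come from tuples $a,a'$ that clash at every node outside $U$. These tuples agree on $P$, which contains all places of $U$. □

**Proof of Theorem 5.1.** By Lemma 5.2 only hardness remains. We use Razborov's method of approximations [20], with spread families as in [15]. Take a monotone circuit of size at most $N^c$ and process its gates in order. At each gate we discard a fraction $o(N^{-2c})$ of all objects $x$ and of all objects $y$, and call the rest *alive*. We maintain the following property for every processed gate $g$.

(∗) If $x$ is alive and $g(x)=1$, there is a set $J$ of at most $K$ nodes such that every alive $y$ accepting $x_J$ has $g(y)=1$.

Property (∗) holds for predicates and constants, passes through OR gates, and is preserved by discarding.

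Let $g$ be an AND gate. Taking the union of the sets for its two arguments gives (∗) with a set $J'$ of at most $2K$ nodes. There are $O(1)$ possible sets $J'$, and we treat each separately. Let $X$ be the set of objects $x$ assigned to $J'$ when we reach the gate. This set is kept fixed during the following three steps.

A *kernel* is a tuple $\xi\in\Sigma^J$, with $J\subseteq J'$ and $|J|\le K$, such that $\{x_{J'\setminus J}:x\in X,\ x_J=\xi\}$ supports a spread distribution.

*Step 1. Discard the members of $X$ that extend no kernel.*

Suppose that there are some, and choose $x$ uniformly among them. Take a maximal $J\subseteq J'$ for which some $\xi$ has $\Pr[x_J=\xi]\ge(\kappa/|\Sigma|)^{|J|}$. By maximality, the distribution of $x_{J'\setminus J}$ given $x_J=\xi$ is spread. Since $\xi$ is not a kernel, $|J|>K$. The discarded fraction is at most $\kappa^{-|J|}=o(N^{-2c})$.

*Step 2. Discard $y$ if, for some kernel $\xi\in\Sigma^J$ and some marking of $J'\setminus J$, no $x\in X$ extending $\xi$ shows that marking with $y$.*

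There are polynomially many kernels and markings. By Lemma 5.3(a), with $\lambda$ large, the discarded fraction is $o(N^{-2c})$. Let $Y$ be the set of $y$ that remain alive and have $g(y)=0$.

*Step 3. Discard each $x\in X$ that extends a kernel accepted by some $y\in Y$.*

This restores (∗), and we must bound the loss. An accepting pair $(\xi,y)$ has a *type*, consisting of:

- the set $J$ and the good marking $J=E\cup C$ that is shown;
- the addresses of $\xi$;
- for each node of $C$, a position and an ordered pair of letters that witness the clash.

For a given type, let $A\subseteq W^E$ be the set of tuples of words on $E$ that occur in pairs of that type, with $\xi$ a kernel and $y\in Y$. We claim that $A$ has density less than $n^{-(b+1)d}$.

Given the claim, one type accounts for a fraction at most $m^{-|J|}n^{-(b+1)d}$ of the objects $x$. For each $J$ there are $O(m^{|J|}n^{2K})$ types. Since $2K<d$, the total is $o(n^{-bd})=o(N^{-2c})$.

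Suppose that the claim fails. Each root has a route in the marking. There are $2K+1$ disjoint subtrees hanging from that route, and one of them contains no node of $J'$. Diverting into it, we obtain for each root a route that ends outside $J'$. Let $U_0$ be the set of nodes of $E$ on these routes. For each $\nu\in E$, fix a route from $\nu$, and let $U_\nu$ be the set of nodes of $E$ on it.

Lemma 5.4 supplies $Q$, $U$ and $a,a'\in A$. Take the kernel $\xi$ from a pair that gives $a$, and the object $y$ from a pair that gives $a'$. The two pairs have the same type. So $(\xi,y)$ has equality on $U$, with the original labels, and clashes on all of $J\setminus U$.

Let $Z$ be the union of the routes chosen for the roots and for the members of $Q$. Mark $J'$ by $E'=J'\cap Z$ and $C'=J'\setminus Z$. Then $E'\cap J=U$, and every root and every node of $E'$ has a route inside $Z$.

The leaves in $E'$ are ends of routes from $Q$, so they lie in at most $k$ trees. If such a tree has a leaf in $U$, give that leaf's label to all its leaves in $E'$. Give the other such trees distinct unused labels, which is possible because there are $k$ labels. The resulting marking of $J'$ is good, and $(\xi,y)$ shows its restriction to $J$.

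By Step 2, some $x\in X$ extends $\xi$ and shows the rest of the marking with $y$. Thus $y$ accepts $x_{J'}$, which forces $g(y)=1$. This contradicts $y\in Y$ and proves the claim.

Finally let $g$ be the output gate. In all, a fraction $o(N^{-c})$ of each kind of object has been discarded. Let $\rho_0$ be the fraction of objects $x$ that are alive and have $g(x)=1$, and assume that $\rho_0>0$.

Take the set $J$ most often assigned to these objects by (∗). The corresponding tuples $x_J$ form a set $S$ of density $\rho=\Omega(\rho_0)$. The set $J$ has a good marking: choose a path from each root to a leaf outside $J$, and put into $E$ exactly the nodes of $J$ on these paths. For this marking, (∗) gives $D^-(g)\ge\pi-o(N^{-c})$, with $\pi$ as in Lemma 5.3.

If $\rho\ge1/\kappa$, the uniform distribution on $S$ is spread, and $\pi=1-o(N^{-c})$. If $\rho<1/\kappa$, part (b) of the lemma gives $\pi\ge\min(1/2,\Omega(\rho m))\ge\rho_0$. In both cases $D^-(g)\ge\rho_0-o(N^{-c})$, and this also holds if $\rho_0=0$. Since $D^+(g)\le\rho_0+o(N^{-c})$, the instance is $c$-hard. □

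## 6. Neural Nets and Rules of Thumb

The nets of [23] consist of threshold elements with nonnegative weights, and may contain cycles. We evaluate such a net by fixing its inputs and letting it run from the state in which no other node fires. We also consider acyclic nets with *inhibitory* nodes, whose outgoing weights may be negative. Weights are rational and written in binary.

**Theorem 6.1.** Let $0<\varepsilon<1$ and suppose that NP ≠ RP. Then no algorithm learns the concepts computed by nets of $O(t)$ nodes with nonnegative weights, if its hypotheses are of either of the following kinds.

(i) A net of polynomial size with nonnegative weights, followed by an arbitrary Boolean circuit that reads the final states of at most $t^{1-\varepsilon}$ nodes.

(ii) An acyclic net of polynomial size with at most $(1-\varepsilon)\log_2t$ inhibitory nodes.

**Proof.** AND and OR gates are threshold elements, so the concepts of Theorem 2.2 belong to the class.

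In (i) a node that fires never stops, so a net of $S$ nodes settles within $S$ steps. It can be unrolled into an acyclic net of $O(S^2)$ nodes. Beimel and Weinreb [5] show that every threshold function with nonnegative weights has a monotone circuit of size polynomial in its number of inputs. Thus each node that is read computes a monotone circuit of polynomial size.

In (ii), fix the outputs of the inhibitory nodes in topological order, as in Lemma 3.2. This only shifts thresholds, and expresses the output as a function of at most $2t^{1-\varepsilon}$ nets with nonnegative weights.

In both cases Theorem 2.2 applies, and we conclude as in Corollary 2.3. □

The theorem places no condition on the learning rule or on the pattern of connections. In particular it covers any scheme that first builds features in an excitatory net and then learns a function of $t^{1-\varepsilon}$ of them.

A *rule of thumb* is a monomial that is false on all negative examples and true on an appreciable fraction of the positive ones.

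**Theorem 6.2.** Fix $c$ and $\varepsilon>0$. Given lists of positive and negative examples over $t$ predicates, and the promise that some rule of thumb covers a fraction $t^{-\varepsilon}$ of the positive ones, it is NP-hard to find a monotone expression of size at most $t^c$ with advantage greater than $t^{-c}$.

**Proof.** Use the construction of Section 4 with $\eta=\min(1,\varepsilon)/r$ and $t=N$. Its distributions are uniform on lists of polynomial length. If $\phi$ is satisfiable there are at most $t^\varepsilon$ classes, and the monomial of the largest is the promised rule. Otherwise no such expression exists. The advantage of a proposed expression can be computed exactly. □

For incompletely specified examples the limit on negations can sometimes be dropped. Replace every 0 in our examples by the undetermined value $*$ of [23]. This leaves the value of a monotone concept unchanged. Suppose that a hypothesis is evaluated gate by gate with the usual three-valued truth tables, and accepts when its output is 1. Keeping the two bits "is 1" and "is 0" for each gate turns it into a monotone hypothesis of at most twice the size. Under this method of evaluation, Corollary 2.3 holds for all expressions and all circuits.

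Three limitations remain. We have not shown that DNF is NP-hard to learn by monotone *circuits*: the concepts of Section 5 have a number of alternations that grows with $c$. The rule of thumb in Theorem 6.2 covers a fraction $t^{-\varepsilon}$ of the positive examples, and we do not know how to reach the one half considered in [23]. Finally, our instances are easy for hypotheses with unlimited negation on complete examples, so the question of whether DNF can be learned in some representation is still open.
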